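# THE EXACT WORST-CASE $H^\infty$ NORM OF $L_{2p}$-OPTIMAL ONE-BLOCK DESIGNS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

An $H^\infty$ control problem can be smoothed by replacing the peak of the maximum singular value by its $L_{2p}$-norm. We ask how high the peak of the resulting design can be for finite $p\geq1$. We give the exact answer for one-block problems with no zeros on the imaginary axis or at infinity, when the stable parameter is unrestricted and the integral covers all frequencies. With $n$ right-half-plane zeros, the peak is at most $K_{n,p}$ times the $H^\infty$ optimum, and no smaller constant is valid.

The constant comes from a scalar recursion and does not depend on pole locations or matrix dimensions. For example, $K_{n,1}=2n$ and $K_{n,2}=\sqrt{n(n+1)}$. The exponent needed to guarantee a given accuracy grows linearly with $n$. Two-block problems obey the bound $K_{n+2,p}$. Once a singular value constraint is added, no bound in terms of $n$ and $p$ exists.

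KEY WORDS  $H^\infty$ optimization  Smoothing  Nehari problem  Best $L_p$ approximation  Clark measures

## 1. INTRODUCTION AND BACKGROUND

The one-block problem of $H^\infty$ control<sup>1</sup> asks for

$$\gamma=\inf_{\mathbf Q\in H^\infty}\|\mathbf W(\mathbf Q)\|_\infty,\qquad \mathbf W(\mathbf Q)=\mathbf T_{11}+\mathbf T_{12}\mathbf Q\mathbf T_{21}\tag{1}$$

where the $\mathbf T_{ij}$ are stable, proper and rational. Fisher, Moore and Teo<sup>2</sup> treat this problem and its constrained variants by minimizing the integral of $\bar\sigma(\mathbf W)^{2p}$ over frequency, where $\bar\sigma$ is the maximum singular value. The idea goes back to Pólya's algorithm for uniform approximation.<sup>3</sup> For a compact family of controllers they establish convergence as $p\to\infty$. They suggest the values $p=5,20,100$, and they tabulate the true $H^\infty$ norm of each smoothed design.

This raises a question which a convergence theorem does not answer. For a given $p$, how large can that norm be in comparison with $\gamma$? One might expect it to be arbitrarily large, since an integral hardly notices a narrow resonance. Indeed, the sharp inequalities between the $L_\infty$- and $L_{2p}$-norms of rational functions have constants which blow up as the poles approach the stability boundary.<sup>4</sup>

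The closest earlier result concerns $p=1$. For scalar problems the $L_2$-optimal error is the antistable part of a transfer function. The bound of Enns and Glover by twice the sum of the Hankel singular values<sup>5,6</sup> then gives the ratio $2n$, where $n$ is the degree of that part. For $p>1$ the optimal error depends non-linearly on the data. Its form in the scalar case was found by Macintyre and Rogosinski,<sup>7</sup> and was later derived by duality.<sup>8,9</sup> Baratchart, Nazarov and Peller<sup>10</sup> developed the matrix theory. These results describe the error, but we know of no earlier bound on its peak for $p>1$ which is independent of the poles.

We show that such a bound exists when $\mathbf Q$ is unrestricted, and we find the best one. Define numbers $y_k\geq1$ and $r_k$ by

$$r_0=0,\qquad y_k-y_k^{1-1/p}=r_{k-1},\qquad r_k=y_k+y_k^{1-1/p}\tag{2}$$

and put

$$K_{n,p}=r_n^{1/p}\tag{3}$$

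Under assumption (A1) below, the supremum of $\|\mathbf W\|_\infty/\gamma$ over all $L_{2p}$-optimal designs for problems with $n$ right-half-plane zeros is exactly $K_{n,p}$.

The proof uses classical tools: duality, Clark's orthogonal bases,<sup>11</sup> and a weighted form of Aleksandrov's averaging operator.<sup>12</sup> The new step is to show that a non-linear inequality satisfied by every optimal design survives averaging. This divides the range of the gain into $n$ bands, each controlled by a problem of degree one.

Section 2 formulates the problem. Section 3 proves the bound and its sharpness, and then considers two-block and constrained problems. Section 4 discusses the choice of $p$.

## 2. FORMULATION AND OPTIMALITY CONDITIONS

Throughout, $p\geq1$ is real and $q=2p/(2p-1)$. For matrix functions we write

$$\|\mathbf E\|_{2p}=\left\{\int_{-\infty}^{\infty}\bar\sigma[\mathbf E(j\omega)]^{2p}\,d\omega\right\}^{1/2p}$$

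Reference 2 integrates over a bounded interval. With $\mathbf Q$ unrestricted the whole axis is needed, since the infimum over a bounded interval is zero by Runge's theorem. Hardy spaces refer to the right half-plane unless the disc is specified. Standard facts about them are taken from Reference 13.

We make the usual regularity assumption.

(A1) $\mathbf T_{12}$ and $\mathbf T_{21}$ are square, and are non-singular on the imaginary axis and at infinity. Their determinants together have at most $n$ zeros in the open right half-plane, counted with multiplicity, where $n\geq1$.

Write $\mathbf T_{12}=\boldsymbol\Theta_1\boldsymbol\Phi_1$ and $\mathbf T_{21}=\boldsymbol\Phi_2\boldsymbol\Theta_2$, with the $\boldsymbol\Theta_i$ inner and the $\boldsymbol\Phi_i$ invertible in $H^\infty$. Decompose

$$\boldsymbol\Theta_1^{-1}\mathbf T_{11}\boldsymbol\Theta_2^{-1}=\mathbf R+\mathbf R_s$$

with $\mathbf R$ strictly proper and antistable, and $\mathbf R_s$ stable. The substitution $\mathbf X=-\mathbf R_s-\boldsymbol\Phi_1\mathbf Q\boldsymbol\Phi_2$ is a bijection of $H^\infty$, and $\bar\sigma(\mathbf W)=\bar\sigma(\mathbf R-\mathbf X)$ on the axis.

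The product $\det\boldsymbol\Theta_1\det\boldsymbol\Theta_2\,\mathbf R$ is stable. Thus (A1) implies the following, which is all that the proofs use.

(A2) $\mathbf R$ is rational, strictly proper and antistable, and $\theta\mathbf R$ is stable for some scalar Blaschke product $\theta$ of degree $n\geq1$.

Now $\gamma=\inf_{\mathbf X\in H^\infty}\|\mathbf R-\mathbf X\|_\infty$. By Nehari's theorem<sup>1</sup> this is the norm of the Hankel operator of $\mathbf R$. The smoothed problem, referred to as Problem $\mathrm P_p$, is

$$\min_{\mathbf X\in H^{2p}}\|\mathbf E\|_{2p},\qquad \mathbf E=\mathbf R-\mathbf X\tag{4}$$

A minimizer exists by reflexivity. It need not be unique in the matrix case, and our bounds apply to every minimizer. They show in particular that minimizers lie in $H^\infty$.

We also consider the two-block version, in which

$$\mathbf E=\begin{bmatrix}\mathbf R-\mathbf X\\ \mathbf N\end{bmatrix}\tag{5}$$

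for a fixed $\mathbf N\in L_{2p}\cap L_\infty$. In that case $\gamma$ denotes the infimum of $\|\mathbf E\|_\infty$ over $\mathbf X\in H^\infty$.

The following is the standard duality condition.<sup>8,10</sup> Here $\|\cdot\|_*$ is the sum of the singular values.

### Lemma 1

Let $\mathbf X\in H^{2p}$ minimize the $L_{2p}$-norm of (5). Then there is $\mathbf G=[\mathbf G_1\ \ \mathbf G_2]\in L_q$, with $\mathbf G_1\in H^q$, such that almost everywhere

$$\operatorname{tr}(\mathbf G\mathbf E)=\bar\sigma(\mathbf E)^{2p},\qquad\|\mathbf G\|_*=\bar\sigma(\mathbf E)^{2p-1}\tag{6}$$

The same holds for (4), with $\mathbf G=\mathbf G_1$.

*Proof.* By the Hahn–Banach theorem there is a functional of norm $\|\mathbf E\|_{2p}^{2p-1}$ which takes the value $\|\mathbf E\|_{2p}^{2p}$ at $\mathbf E$ and annihilates all admissible variations. It has the form $\int\operatorname{tr}(\mathbf G\,\cdot\,)\,d\omega$, and its norm is the $L_q$-norm of $\|\mathbf G\|_*$. Since $\mathbf G_1$ annihilates $H^{2p}$, it lies in $H^q$. Equality must hold both in $\operatorname{Re}\operatorname{tr}(\mathbf G\mathbf E)\leq\|\mathbf G\|_*\bar\sigma(\mathbf E)$ and in Hölder's inequality. This gives (6). ∎

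The function $y-y^{1-1/p}$ increases from $[1,\infty)$ onto $[0,\infty)$. For $r\geq0$ we may therefore define

$$\Gamma(r)=y+y^{1-1/p}=2y-r,\qquad\text{where } y\geq1\text{ and } y-y^{1-1/p}=r\tag{7}$$

The map $\Gamma$ is continuous and increasing, and $\Gamma(r)\geq r+2$. Its $n$th iterate satisfies $\Gamma^n(0)=r_n$.

## 3. THE WORST-CASE RATIO

### *An inequality on the unit circle*

In Lemmas 2–4 the Hardy spaces are those of the unit disc. We write $m$ for normalized arc length, and $\theta$ is a Blaschke product of degree $n\geq1$.

### Lemma 2

If $w$ is real on the circle and $\theta w\in H^1$, then $w$ agrees almost everywhere with a rational function having no poles on the circle.

*Proof.* Up to a unimodular constant, $\theta=z^n\bar d/d$ on the circle, where $d$ is a polynomial without zeros in the closed disc. The Fourier coefficients of $|d|^2w=z^{-n}d^2\theta w$ vanish below the index $-n$. Since this function is real, it is a trigonometric polynomial. ∎

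### Lemma 3

Let $v(\tau)=a+b\tau+\bar b\bar\tau$ be non-negative for $|\tau|=1$. Suppose that $|v-V|\leq v^{1-1/(2p)}$ almost everywhere for some $V\in H^\infty$. Then

$$\max\sqrt v\leq\Gamma(\min\sqrt v)$$

*Proof.* We may assume $b\neq0$. Write $\max\sqrt v=\alpha+\beta$ and $\min\sqrt v=\alpha-\beta$, with $\alpha\geq\beta>0$. Then $|b|=\alpha\beta$, and $v=|\alpha+\beta e^{j\psi}\tau|^2$ for some real $\psi$. Hence $\int\log v\,dm=2\log\alpha$.

The function $\tau(v-V)$ belongs to $H^\infty$ and takes the value $\bar b$ at the origin. By subharmonicity,

$$\log(\alpha\beta)\leq\int\log|v-V|\,dm\leq(2-1/p)\log\alpha$$

that is, $\beta\leq\alpha^{1-1/p}$.

Put $r=\alpha-\beta$ and let $y$ be as in (7). Since $\alpha-\alpha^{1-1/p}\leq r$, we have $\alpha\leq y$. Therefore $\alpha+\beta=2\alpha-r\leq2y-r=\Gamma(r)$. ∎

### Lemma 4

Let $w\geq0$ and $\theta w\in H^1$. Suppose that for some $U\in H^1$

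$$|w-U|\leq w^{1-1/(2p)}\tag{8}$$

almost everywhere. Then

$$\max\sqrt w\leq\Gamma^n(\min\sqrt w)\tag{9}$$

*Proof.* By Lemma 2 we may take $w$ continuous. Then $\theta w$ and $U$ belong to $H^\infty$.

Let $\mathcal K=H^2\ominus\theta H^2$. This space has dimension $n$ and consists of rational functions without poles in the closed disc. The map $\theta$ covers the circle $n$ times, with non-vanishing derivative there. For a unit vector $\xi\in\mathcal K$ and a bounded function $f$, define

$$(A_\xi f)(\tau)=\sum_{\theta(\zeta)=\tau}f(\zeta)\frac{|\xi(\zeta)|^2}{|\theta'(\zeta)|},\qquad|\tau|=1$$

A change of variable gives

$$\int\tau^kA_\xi f\,dm=\int\theta^kf|\xi|^2\,dm=\langle\theta^kf\xi,\xi\rangle\tag{10}$$

If $f\in H^\infty$ and $k\geq1$, the right-hand side is zero. Hence $A_\xi$ maps $H^\infty$ into itself. This has two consequences.

(i) The continuous function $A_\xi1$ is real and belongs to $H^\infty$, so it is constant. By (10) with $k=0$ it equals 1. Thus $A_\xi$ is an average with non-negative weights.

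(ii) We have $\tau A_\xi w=A_\xi(\theta w)\in H^\infty$. Since $A_\xi w$ is real, it is a trigonometric polynomial of degree at most one.

By (8), (i) and the concavity of $t^{1-1/(2p)}$,

$$|A_\xi w-A_\xi U|\leq A_\xi\big(w^{1-1/(2p)}\big)\leq(A_\xi w)^{1-1/(2p)}$$

So Lemma 3 applies to $A_\xi w$. For every unit vector $\xi$ and all $\tau,\tau'$ on the circle,

$$\sqrt{A_\xi w(\tau')}\leq\Gamma\Big(\sqrt{A_\xi w(\tau)}\Big)\tag{11}$$

Fix $\tau$. By (i), the map sending $\xi$ to the $n$ numbers $\xi(\zeta)|\theta'(\zeta)|^{-1/2}$, where $\theta(\zeta)=\tau$, is an isometry of $\mathcal K$ into $\mathbb C^n$. It is therefore unitary. Consequently the Hermitian form $\xi\mapsto A_\xi w(\tau)$ has as its eigenvalues the values of $w$ at these $n$ points. Denote them by $\lambda_1(\tau)\leq\dots\leq\lambda_n(\tau)$. The Courant–Fischer formula reads

$$\lambda_k(\tau)=\min_{\mathcal L\subset\mathcal K,\ \dim\mathcal L=k}\ \ \max_{\xi\in\mathcal L,\ \|\xi\|=1}A_\xi w(\tau)$$

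Since $\Gamma$ is increasing, (11) remains true with $\lambda_k$ in place of $A_\xi w$. Writing $a_k=\min_\tau\sqrt{\lambda_k}$ and $b_k=\max_\tau\sqrt{\lambda_k}$, we obtain

$$b_k\leq\Gamma(a_k),\qquad k=1,\dots,n$$

Every value of $w$ is one of the $\lambda_k(\tau)$. If $a_{k+1}>b_k$, then $\sqrt w$ would omit the interval $(b_k,a_{k+1})$ while taking values on both sides of it. This is impossible for a continuous function on the circle. Hence $b_{k+1}\leq\Gamma(b_k)$, and so $b_n\leq\Gamma^n(a_1)$. This is (9). ∎

### *The one-block problem*

### Theorem 1

Under assumption (A2), every minimizer of Problem $\mathrm P_p$ satisfies

$$\|\mathbf R-\mathbf X\|_\infty\leq K_{n,p}\,\gamma\tag{12}$$

*Proof.* By homogeneity it suffices to prove $\|\mathbf E\|_\infty\leq K_{n,p}$ whenever some $\mathbf Y\in H^\infty$ satisfies $\|\mathbf R-\mathbf Y\|_\infty\leq1$. With $\mathbf G$ from Lemma 1, put

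$$w=\operatorname{tr}(\mathbf G\mathbf E)=\bar\sigma(\mathbf E)^{2p},\qquad U=\operatorname{tr}[\mathbf G(\mathbf Y-\mathbf X)]$$

Then

$$|w-U|=|\operatorname{tr}[\mathbf G(\mathbf R-\mathbf Y)]|\leq\|\mathbf G\|_*=w^{1-1/(2p)}$$

The substitution $s=(1+z)/(1-z)$ carries each Hardy space of the half-plane into the corresponding space of the disc. There $\mathbf G\in H^q$, while $\theta\mathbf E$ and $\mathbf Y-\mathbf X$ belong to $H^{2p}$. Hence $\theta w$ and $U$ belong to $H^1$.

By Lemma 2, $w$ is rational. It is integrable on the imaginary axis, so it vanishes at $s=\infty$. Thus $\min w=0$, and Lemma 4 gives $\bar\sigma(\mathbf E)^p\leq\Gamma^n(0)=r_n$. ∎

The next construction uses widely separated time constants, as does the known example showing that the Enns–Glover bound is tight.<sup>14</sup>

### Theorem 2

For every $n\geq1$ and $p\geq1$, the constant in (12) is best possible. This remains so for scalar problems which satisfy (A1) and have real coefficients and real poles.

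*Proof.* For small $\varepsilon>0$ put $\varepsilon_k=\varepsilon^{k-1}$ and

$$F(s)=\frac2{s+1}\prod_{k=2}^n\frac{s+\varepsilon_kr_k/r_{k-1}}{s+\varepsilon_k},\qquad E(s)=F(-s)F(s)^{1/p-1}$$

The function $F$ has no finite zeros or poles in the closed right half-plane. Its powers are taken positive on the positive real axis. Since $r_1=2$, we have $F(0)=r_n$.

Let $R$ be the sum of the principal parts of $E$ at $\varepsilon_1,\dots,\varepsilon_n$. Then $X=R-E$ is analytic in the closed right half-plane and is $O(|s|^{-1/p})$ at infinity. Thus $X\in H^{2p}$.

The function $G=F^{2-1/p}$ belongs to $H^q$. On the axis, $GE=|F|^2=|E|^{2p}$ and $|G|=|E|^{2p-1}$. For any $X'\in H^{2p}$, therefore,

$$\|E\|_{2p}^{2p}=\int G\,(R-X')\,d\omega\leq\|E\|_{2p}^{2p-1}\|R-X'\|_{2p}$$

So $X$ solves Problem $\mathrm P_p$, and $\|E\|_\infty\geq|E(0)|=K_{n,p}$.

It remains to show that $\gamma\to1$ as $\varepsilon\to0$. For each $k$, locally uniformly in $z\neq0,-1$,

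$$F(\varepsilon_kz)\to f_k(z)=\frac{r_{k-1}z+r_k}{z+1}$$

Hence $E(\varepsilon_kz)\to f_k(-z)f_k(z)^{1/p-1}$ uniformly on $|z-1|=\tfrac12$. By (2), the principal part of this limit at $z=1$ is

$$(r_k-r_{k-1})\left(\frac{r_k+r_{k-1}}2\right)^{1/p-1}\frac1{1-z}=\frac{2y_k^{1-1/p}\,y_k^{1/p-1}}{1-z}=\frac2{1-z}$$

It follows that

$$R(s)=\sum_{k=1}^nc_k\frac{2\varepsilon_k}{\varepsilon_k-s},\qquad c_k\to1$$

The Hankel operator of $R$ is unitarily equivalent to the operator $\sum_kc_k\langle\cdot,e_k\rangle e_k$ on $L_2(0,\infty)$, where $e_k(t)=\sqrt{2\varepsilon_k}\,e^{-\varepsilon_kt}$. These are unit vectors, and for $i\neq k$

$$\langle e_i,e_k\rangle=\frac{2\sqrt{\varepsilon_i\varepsilon_k}}{\varepsilon_i+\varepsilon_k}\to0$$

So the norm of the operator tends to 1.

Finally, the problem has the form (1) with $T_{12}=\prod_k(\varepsilon_k-s)/(\varepsilon_k+s)$, $T_{11}=T_{12}R$ and $T_{21}=1$. ∎

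### *The two-block problem*

### Theorem 3

Let (A2) hold and let $\mathbf N\in L_{2p}\cap L_\infty$. If $\mathbf X\in H^{2p}$ minimizes the $L_{2p}$-norm of (5), then

$$\|\mathbf E\|_\infty\leq K_{n+2,p}\,\gamma$$

*Proof.* As before, we may suppose that some $\mathbf Y\in H^\infty$ satisfies

$$(\mathbf R-\mathbf Y)^*(\mathbf R-\mathbf Y)+\mathbf N^*\mathbf N\leq\mathbf I$$

on the axis. With $\mathbf G$ from Lemma 1, put

$$w=\operatorname{tr}[\mathbf G_1(\mathbf R-\mathbf X)],\qquad U=\operatorname{tr}[\mathbf G_1(\mathbf Y-\mathbf X)]$$

Both vanish wherever $\mathbf E=\mathbf 0$. Consider a frequency at which $x=\bar\sigma(\mathbf E)^2>0$. Let $\mathbf G=\sum_ig_i\mathbf v_i\mathbf u_i^*$ be a singular value decomposition with $g_i>0$. The equalities (6) force $\mathbf E\mathbf v_i=\sqrt x\,\mathbf u_i$. Hence

$$\mathbf G=x^{p-1}\mathbf Z\mathbf E^*,\qquad\mathbf Z=\sum_ig_i\mathbf v_i\mathbf v_i^*\Big/\sum_ig_i$$

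where $\mathbf Z\geq0$, $\operatorname{tr}\mathbf Z=1$ and $\operatorname{tr}(\mathbf Z\mathbf E^*\mathbf E)=x$.

Put $\nu=\operatorname{tr}(\mathbf Z\mathbf N^*\mathbf N)$, so that $0\leq\nu\leq\min\{x,1\}$. Direct substitution and the Cauchy–Schwarz inequality give

$$w=x^{p-1}(x-\nu),\qquad|w-U|\leq x^{p-1}\sqrt{(x-\nu)(1-\nu)}\tag{13}$$

In particular $0\leq w\leq x^p$.

If $x\leq1$, then $|w-U|\leq1$. If $x\geq1$, then $1-\nu\leq(x-\nu)/x$, and so $|w-U|\leq w/\sqrt x\leq w^{1-1/(2p)}$. In both cases (8) holds for the pair $w+1$, $U+1$.

As in Theorem 1, $\theta w$ and $U$ belong to $H^1$ of the disc, and $\min w=0$. Lemma 4 gives

$$\sqrt{w+1}\leq\Gamma^n(1)\leq\Gamma^n(r_1)=r_{n+1}$$

Where $x\geq1$, put $y=x^{p/2}$. By (13),

$$w\geq y^2-y^{2-2/p}\geq(y-y^{1-1/p})^2$$

Thus $y-y^{1-1/p}\leq r_{n+1}$, which implies $y\leq y_{n+2}\leq r_{n+2}$. Hence $\bar\sigma(\mathbf E)\leq K_{n+2,p}$ almost everywhere. ∎

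Taking $\mathbf N=\mathbf 0$ in Theorem 3 and applying Theorem 2 shows that the best two-block constant lies between $K_{n,p}$ and $K_{n+2,p}$.

### *A singular value constraint*

The robustness requirement in Reference 2 bounds the $H^\infty$ norm of a second affine function of $\mathbf Q$. A single constraint of this kind destroys the guarantee. For $M>2$ and $0<\delta<1$, consider the scalar problem

$$W(Q)=\frac{M\delta}{s+\delta}+\frac{s+M\delta}{s+1}\,Q\tag{14a}$$

with $Q\in H^\infty$ subject to

$$\left\|1-\delta-\delta\,\frac{s-1}{s+1}\,Q\right\|_\infty\leq1\tag{14b}$$

All the data are of first order.

### Theorem 4

The infimum of $\|W\|_\infty$ subject to (14b) is at most 1. For fixed $p$ and $M$, any minimizers $Q_\delta$ of $\|W\|_{2p}$ subject to (14b) satisfy

$$\liminf_{\delta\to0}\|W(Q_\delta)\|_\infty\geq M/2$$

*Proof.* For $Q=-(s+1)/(s+\delta)$, the function in (14b) is $(s-\delta^2)/(s+\delta)$ and $W=-s/(s+\delta)$. This proves the first claim.

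Write $W_\delta=W(Q_\delta)$. Since $Q=0$ is feasible, $\|W_\delta\|_{2p}=O(\delta^{1/2p})$. Point evaluations are bounded on $H^{2p}$, so $W_\delta(a)\to0$ for each fixed $a>0$. Hence $Q_\delta(a)\to0$.

Put $h_\delta=1+Q_\delta(s-1)/(s+1)$, so that $h_\delta(a)\to1$. The constraint reads $|1-\delta h_\delta|\leq1$, and therefore $\operatorname{Re}h_\delta\geq0$. By the Poisson formula,

$$a\operatorname{Re}h_\delta(a)=\frac1\pi\int_{-\infty}^\infty\frac{a^2}{a^2+\omega^2}\operatorname{Re}h_\delta(j\omega)\,d\omega$$

which is non-decreasing in $a$. Thus $\limsup\delta\operatorname{Re}h_\delta(\delta)\leq a$ for every $a>0$. It follows that $\delta\operatorname{Re}h_\delta(\delta)\to0$, and so

$$\operatorname{Re}W_\delta(\delta)=\frac M2-\frac{(M+1)\delta}{1-\delta}\,[\operatorname{Re}h_\delta(\delta)-1]\to\frac M2$$

The maximum principle completes the proof. ∎

## 4. COMPUTATIONAL ASPECTS AND AN EXAMPLE

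For $p=1$ the recursion (2) gives $r_k=2k$, and for $p=2$ it gives $y_k=k^2$. Also $r_1=2$ for every $p$. Hence

$$K_{n,1}=2n,\qquad K_{n,2}=\sqrt{n(n+1)},\qquad K_{1,p}=2^{1/p}$$

Further values are shown in Table I.

Table I. The worst-case ratio $K_{n,p}$, rounded to three decimals

| $n$ | $p=2$ | $p=5$ | $p=20$ | $p=100$ |
|---|---|---|---|---|
| 1 | 1.414 | 1.149 | 1.035 | 1.007 |
| 2 | 2.449 | 1.611 | 1.184 | 1.047 |
| 3 | 3.464 | 2.044 | 1.315 | 1.083 |
| 4 | 4.472 | 2.464 | 1.438 | 1.115 |

For large $n$ and $p$ the ratio is governed by $n/p$. Define

$$\ell(v)=\log\coth(v/2),\qquad J(v)=\int_0^v\frac{dt}{\ell(t)},\qquad\Psi(t)=\exp[J^{-1}(t)]$$

Here $\ell$ is positive and decreasing on $(0,\infty)$, and $J$ is an increasing bijection of $[0,\infty)$.

### Theorem 5

(i) For all $n\geq1$ and $p\geq1$, $\;K_{n,p}\leq2^{1/p}\,\Psi((n-1)/p)$.

(ii) If $p\to\infty$ and $n/p\to t<\infty$, then $K_{n,p}\to\Psi(t)$.

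(iii) For fixed $p$, $\;K_{n,p}\sim2n/p$ as $n\to\infty$.

*Proof.* Put $v_k=p^{-1}\log r_k$, $u_k=p^{-1}\log y_k$ and $\eta=p^{-1}\log2=v_1$. From (2), for $k\geq2$,

$$v_k-v_{k-1}=\ell(u_k)/p,\qquad\max\{v_{k-1},\,v_k-\eta\}\leq u_k\leq v_k\tag{15}$$

Since $\ell$ is decreasing,

$$J(v_k-\eta)-J(v_{k-1}-\eta)\leq\frac{v_k-v_{k-1}}{\ell(v_k-\eta)}\leq\frac1p$$

Summing over $k$ gives (i).

For (ii), part (i) supplies the upper limit and shows that $v_n$ stays bounded. Fix $a>0$. Each step which ends at or below $a$ has length at least $\ell(a)/p$. So at most $1+pa/\ell(a)$ indices $k\geq2$ have $v_{k-1}\leq a$. For all the other indices, $v_k-v_{k-1}\leq\ell(a)/p$, and uniformly

$$J(v_k)-J(v_{k-1})\geq\frac{\ell(v_k)}{p\,\ell(v_{k-1})}=\frac{1-o(1)}p$$

Thus $\liminf J(v_n)\geq t-a/\ell(a)$. Letting $a\to0$ proves (ii).

For (iii), we have $v_k\to\infty$, and $\ell(u)\sim2e^{-u}$ as $u\to\infty$. Then (15) gives $v_k-v_{k-1}\to0$ and $e^{v_k}-e^{v_{k-1}}\to2/p$. ∎

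### *Remarks*

(i) For fixed $\kappa>1$, the smallest exponent which guarantees $\|\mathbf W\|_\infty\leq\kappa\gamma$ under (A1) is asymptotic to $n/J(\log\kappa)$ as $n\to\infty$. This follows from Theorems 1, 2 and 5(ii), since $K_{n,p}$ increases with $n$ and is at least $(2n)^{1/p}$. For large $n$, a guarantee of 10 per cent requires $p\approx40n$.

(ii) The minimizer $\mathbf X$ of Problem $\mathrm P_p$ is generally irrational, but rational designs come arbitrarily close to it in both costs. By the Poisson formula, replacing $\mathbf X(s)$ by $\mathbf X(s+\delta)$ raises each of the two norms of $\mathbf R-\mathbf X$ by at most $o(1)$ as $\delta\to0$. The shifted function is continuous on the closed half-plane and vanishes at infinity. It can therefore be approximated in both norms by functions $\mathbf Y(s)/(1+\varepsilon s)$ with $\mathbf Y$ stable, proper and rational.

(iii) Theorem 3 also covers linear structural constraints, such as block diagonal $\mathbf Q$, if the Frobenius norm replaces $\bar\sigma$ in both costs. Stacking the entries of $\mathbf W$ gives a column $\mathbf t+\mathbf M\mathbf q$, where $\mathbf q$ lists the free entries of $\mathbf Q$. Suppose that $\mathbf M$ has full column rank on the axis and at infinity, and that some design has finite $L_{2p}$ cost. An inner–outer factorization of $\mathbf M$ then produces the form (5), with $n$ determined by the resulting $\mathbf R$.

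### *Example: sensitivity recovery*

Consider the LQG sensitivity recovery problem of Reference 2. Both $\mathbf T_{12}$ and $\mathbf T_{21}$ are $2\times2$ and non-singular at infinity. Up to rounding of the printed data, the zeros of their determinants are those of

$$s^3-3s^2+s+4\qquad\text{and}\qquad s^3+8.1s^2-6.85s+3.8$$

By Routh's test, each cubic has two zeros in the right half-plane and none on the axis. So (A1) holds with $n=4$.

Let $\mathbf Q$ be unrestricted and omit the robustness constraint. Theorem 1 then shows, before any optimization is carried out, that the designs for $p=5$, $20$ and $100$ are within factors $2.47$, $1.44$ and $1.12$ of the $H^\infty$ optimum. This guarantee does not extend to the four-parameter family of controllers used in Reference 2.

## 5. CONCLUSIONS

For regular one-block problems with an unrestricted stable parameter, the worst loss caused by $L_{2p}$ smoothing is exactly the factor $K_{n,p}$. It is unaffected by light damping, and it is approached by problems with $n$ widely separated real zeros. The exponent must grow in proportion to $n$ to maintain a given guarantee.

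Two-block problems behave in the same way, up to a shift of two in $n$. Under a singular value constraint there is no such guarantee, so the peak of the smoothed design must be checked directly. We have not determined the exact two-block constant, or whether a bound independent of the poles holds for four-block problems measured by the maximum singular value.
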